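# Faster Linear Programming Queries for Bounded Integer Constraints in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

With space $n^{1+\beta}$, known data structures answer a linear programming query on $n$ halfspaces in $\mathbb R^d$ in about $n^{1-(1+\beta)/\lfloor d/2\rfloor}$ time. For halfspaces with polynomially bounded integer coefficients, we give a randomized structure with query time about $n^{1-c\sqrt{\beta/d}}$. Here $c>0$ is an absolute constant, and $d$ and $\beta\in[1/d,d]$ are fixed. The improvement is polynomial when $d$ is large and $\beta$ is not within a constant factor of either end of its range. As a consequence, the diameter, bichromatic closest pair, and Euclidean minimum spanning tree of $n$ points with polynomially bounded integer coordinates can be found in $n^{2-\Omega(1/\sqrt d)}$ expected time, instead of $n^{2-\Theta(1/d)}$. The main ingredient is a covering theorem for the near-zero entries of a nonnegative matrix of low rank.

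## 1 Introduction

For over thirty years, the cost of searching in a convex polytope has been governed by the number $\lfloor d/2\rfloor$ from the Upper Bound Theorem. Logarithmic factors have been removed and algorithms simplified, but this number has remained in the exponent. We show that it can be avoided when the dimension is large, the input consists of polynomially bounded integers, and superlinear space is allowed.

Let $H$ be a set of $n$ closed halfspaces in $\mathbb R^d$, with $d$ fixed. A *linear programming (LP) query* specifies a flat and a linear function, and asks for the minimum of the function over the part of the flat inside $\bigcap H$. When the flat is a point, we have a *membership query*, the dual of a halfspace emptiness query.

The standard space–time tradeoff for membership comes from the work of Clarkson [Cla88] and Matoušek [Mat92]. Matoušek [Mat93] extended it to LP queries by parametric search. Chan [Cha96] replaced parametric search with a general randomized reduction based on Clarkson's LP algorithm [Cla95]. Later work [Ram00, Cha12, CHJ22] improved subpolynomial factors. To our knowledge, the exponent in the first row of Table 1 is still the best available for large $d$, even for polynomially bounded integers. Structures for approximate membership [AFM17] do not help, because at precision $1/U$ they take $U^{\Theta(d)}$ space.

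| space and preprocessing | query time | coefficients of $H$ | range of $\beta$ |
|---|---|---|---|
| $n^{1+\beta}$ | $n^{1-(1+\beta)/\lfloor d/2\rfloor}$ | real | $0\le\beta\le\lfloor d/2\rfloor-1$ |
| $n^{1+\beta}$ | $n^{1-\sqrt{\beta/(5000(d+1))}}$ | integers of magnitude $n^{O(1)}$ | $1/d\le\beta\le d$ |

Table 1: The known tradeoff for LP queries [Mat93, Cha96, Ram00] and the new one. Factors $n^\varepsilon$, for an arbitrarily small constant $\varepsilon>0$, are omitted.

Our result is the second row. Only the stored halfspaces need be integral; queries may contain arbitrary real numbers. The membership structure is deterministic, and Chan's reduction turns it into a randomized LP structure. We have not optimized the constant 5000. As it stands, the second row is better whenever $10^5/d\le\beta\le d/10^5$, so the result concerns the dependence on $d$ and is not a practical method.

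In particular, $n$ on-line queries on such a set $H$ take $n^{2-\Omega(1/\sqrt d)}$ time, preprocessing included. The same bound follows for several proximity problems on points with polynomially bounded integer coordinates, whose classical bound is $n^{2-\Theta(1/d)}$ [AESW91, Mat93].

There is a reason to expect a square root. Hopcroft's problem asks for an orthogonal pair among $n$ vectors in $\mathbb Z^t$. Squaring the inner product reduces it to $n$ membership queries in dimension $t(t+1)/2$ (see [Eri00, Wil18]). A bound of $n^{2-\omega(1/\sqrt d)}$ would thus give $n^{2-\omega(1/t)}$ for Hopcroft's problem on polynomially bounded integers, where only $n^{2-\Theta(1/t)}$ is known. The same example shows unconditionally that our covering theorem is optimal up to a constant in its balanced case.

The proof rests on the following dichotomy. Consider the constraints that are tight at a query point, and let $j$ be the codimension of their span. If $j$ is large, then naming one query point at which a constraint is tight removes $j$ dimensions from the problem. This can happen only $d/j$ times. If $j$ is small, then convexity forces the query points to have only $O(j)$ degrees of freedom. The two cases balance at $j=\sqrt d$. Most of the work lies in giving these statements a meaning for arbitr finite sets, which we do by comparing many numerical precisions.

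This dichotomy is reminiscent of the protocol of Babai, Frankl, and Simon [BFS86] for set disjointness, and of Perles's dimension count for neighborly manifolds (see [KW08]). Rectangle covers are familiar from communication complexity, where Lovett [Lov16] obtained a different square-root bound, for Boolean matrices of low rank. Pigeonholing over scales is borrowed from harmonic analysis.

Section 2 collects the geometric tools. Section 3 proves the covering theorem, and Section 4 converts it into a data structure. Section 5 discusses optimality and open questions.

## 2 Preliminaries on cuttings and lower envelopes

We use homogeneous coordinates. Put $D=d+1$, and represent a halfspace by $p\in\mathbb R^D$ and a query point by $y\in\mathbb R^D$, so that a violation means $\langle p,y\rangle<0$. Subspaces are linear and logarithms are natural. Hidden constants may depend on $D$ and on the other fixed parameters.

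**Lemma 2.1 (Cutting Lemma [CF90, Mat91])** *Given finitely many weighted affine functions on $\mathbb R^m$ and $\rho\ge1$, we can partition $\mathbb R^m$ into $O(\rho^m)$ cells so that, in each cell, the functions whose sign is not constant carry at most a $1/\rho$ fraction of the weight.*

Zero counts as a sign here. One obtains this form by using the relatively open faces of a cutting as cells.

**Observation 2.2** *Every finite $A\subseteq\mathbb R^D$ contains a basis of its span in which all members of $A$ have coefficients in $[-1,1]$. If $|\langle p,y\rangle|\le t$ on $A\times B$, then there are vectors $p',y'$ in the unit ball of $\mathbb R^D$ with $\langle p',y'\rangle=\langle p,y\rangle/(Dt)$.*

**Proof:** Take a basis $b_1,b_2,\dots$ of maximum volume and use Cramer's rule. Let $p'$ be the coefficient vector of $p$ divided by $\sqrt D$, and let $y'=(\langle b_i,y\rangle)_i/(t\sqrt D)$. □

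The next lemma is the point at which convexity enters. It says that the common near-zeros of sufficiently many lower envelopes behave like an $m$-dimensional set.

**Lemma 2.3** *Let $1\le m\le D$ and $0<\tau\le\sigma\le1/(4D)$. Let $V_1,\dots,V_{2D}\subseteq\mathbb R^D$ each have at most $N$ elements and diameter at most $\sigma^2$. Suppose that any $D-m+1$ vectors from different sets form a matrix with least singular value at least $\sigma$. Then the vectors $y$ of the unit ball with*
$$\Big|\min_{v\in V_i}\langle v,y\rangle\Big|\le\tau\qquad(i=1,\dots,2D)$$
*lie within distance $O(\tau/\sigma)$ of a union of $2^{O(\log\tau/\log\sigma)}N^{6m}$ subspaces of dimension less than $m$.*

**Proof:** We partition these vectors recursively. A part $X$ comes with a subspace $W$ of dimension less than $m$, a number $t$, and current versions of the sets $V_i$. We maintain that each $y\in X$ is within distance $t$ of $W$, and that each current $V_i$ contains some $v$ with $\langle v,y\rangle\le\tau$. Initially $W=\{0\}$ and $t=1$.

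Let $r$ be a large constant. Apply Lemma 2.1 in $W$, with $\rho=8Dr^2$, to the functions $u\mapsto\langle v-v',u\rangle$ for $(v,v')\in V_i^2$, giving each the weight $|V_i|^{-2}$. In any cell, at most $|V_i|^2/(4r^2)$ pairs from $V_i$ change their order.

Sort $V_i$ by value at one point of the cell. Among the lowest $\lceil|V_i|/(2r)\rceil$ elements, some $v_i$ changes order with at most $|V_i|/(2r)$ others. Let $V_i'$ consist of the elements that are strictly lower than $v_i$ somewhere in the cell. Then $|V_i'|\le|V_i|/r$.

Take $y\in X$ whose projection $u$ onto $W$ lies in this cell. Call $i$ *open* if $V_i'$ contains some $v$ with $\langle v,y\rangle\le\tau$, and *closed* otherwise. For closed $i$ there is such a $v$ in $V_i\setminus V_i'$, so
$$-\tau\le\langle v_i,y\rangle=\langle v,y\rangle+\langle v_i-v,u\rangle+\langle v_i-v,y-u\rangle\le\tau+\sigma^2t.$$

Split $X$ according to the cell and the set of open indices. This gives at most $r^{3m}$ parts if $r$ is large enough. In each part, replace $V_i$ by $V_i'$ for every open $i$. There are two kinds of steps.

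If at least $D$ indices are closed, replace $W$ by the orthogonal complement of $D-m+1$ of the corresponding $v_i$. We may then replace $t$ by
$$\sqrt D\,(\tau+\sigma^2t)/\sigma\le\sqrt D\,\tau/\sigma+\tfrac12\sigma^{1/2}t.$$
After $\lceil2\log\tau/\log\sigma\rceil$ such steps we have $t=O(\tau/\sigma)$, and we stop.

Otherwise, more than $D$ of the $2D$ sets shrink by a factor of $r$. They never become empty, so there are at most $2\log_rN$ such steps along any branch. Raising $r^{3m}$ to the total number of steps gives the bound. □

## 3 A covering theorem for nonnegative matrices

A *configuration of depth $L$* in $\mathbb R^D$ consists of:

- finite multisets $P,Y$ in the unit ball, with $\langle p,y\rangle\ge-e^{-L}$ for all $p\in P$ and $y\in Y$;
- probability measures $\mu$ on $P$ and $\nu$ on $Y$, both of full support;
- a probability measure $\pi$ on the pairs with $\langle p,y\rangle\le e^{-L}$.

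We assume no relation between $\pi$ and $\mu,\nu$. For fixed parameters $k_P,k_Y$, a nonempty *rectangle* $R=A\times B\subseteq P\times Y$ has *area* and *weight*
$$|R|=\mu(A)\nu(B),\qquad w(R)=\mu(A)^{1-1/k_P}\,\nu(B)^{1-1/k_Y}.$$
It is *$\lambda$-tight* if $|\langle p,y\rangle|\le e^{-\lambda}$ throughout $R$. A *packing* is a family of pairwise disjoint rectangles.

**Theorem 3.1** *Let $k_P,k_Y\ge2$ satisfy $k_Pk_Y\ge5000D$, and let $0<\varepsilon<1/2$. There is $\alpha>0$ such that every configuration in $\mathbb R^D$ of sufficiently large depth $L$ has a packing of $(1-\varepsilon)L$-tight rectangles with total $\pi$-measure at least $\alpha$ and total weight at most $e^{\varepsilon L}$.*

Cuttings alone give this conclusion when one of the two parameters is of order $D$. The theorem allows both to be of order $\sqrt D$.

It suffices to make a small amount of progress. Let $\lambda(R)$ be the largest $\lambda\le L$ for which $R$ is $\lambda$-tight, and put
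$$\Psi(R)=\pi(R)\,e^{\varepsilon\lambda(R)}/w(R).$$

**Lemma 3.2** *Under the same hypotheses, there are $\alpha,\gamma>0$ such that every configuration in $\mathbb R^D$ of sufficiently large depth $L$ has a packing of $\pi$-measure at least $\alpha$ whose rectangles all satisfy $\Psi(R)\ge e^{\gamma L}$.*

**Proof of Theorem 3.1 from Lemma 3.2:** Start with $P\times Y$, for which $\Psi\ge1$. Call $R$ *finished* if $\lambda(R)\ge(1-\varepsilon)L$ or $\Psi(R)\ge e^{3DL}$.

By Observation 2.2, an unfinished $R$ with its conditional measures becomes a configuration of depth $L-\lambda(R)\ge\varepsilon L$. Replace $R$ by the packing that the lemma provides. This retains an $\alpha$ fraction of $\pi(R)$ and multiplies $\Psi$ by at least $e^{\gamma\varepsilon L}/D$. After a constant number of rounds, all rectangles are finished.

Those of the first type satisfy $w(R)\le e^{\varepsilon L}\pi(R)$. For one of the second type, cut each side into $O(e^{DL})$ sets of diameter $e^{-L}$ and keep the products of positive $\pi$-measure. These are $(L-2)$-tight, and their total weight is $O(e^{2DL})w(R)\le e^{\varepsilon L}\pi(R)$. Now sum over $R$. □

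We prove Lemma 3.2 by induction on $D$. Thus we may use Theorem 3.1, with any admissible parameters, in all smaller dimensions.

**A sequence of counterexamples.** Suppose that the lemma fails. Then there is a sequence of configurations with $L\to\infty$, and numbers $\gamma\to0$, such that every packing $\mathcal R$ of $\lambda$-tight rectangles ($0\le\lambda\le L$) satisfies
$$\pi\Big(\bigcup\mathcal R\Big)\le o(1)+e^{\gamma L-\varepsilon\lambda}\sum_{R\in\mathcal R}w(R),\tag{1}$$
where the $o(1)$ term does not depend on $\mathcal R$.

All objects below vary along this sequence. Sets of pairs are subsets of the support of $\pi$. Such a set is *large* if its $\pi$-measure stays bounded away from zero, and *negligible* if the measure tends to zero. "Almost all" means all but a negligible set. We pass to subsequences freely, so any set under consideration may be assumed to be large or negligible. Inequalities are asserted for sufficiently large $L$. Put $\xi=3\gamma L+\sqrt L=o(L)$.

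Define the *price* of a packing to be
$$\log\sum_{A\times B\in\mathcal R}\mu(A)^{1-2/k_P}\,\nu(B)^{1-2/k_Y}.$$
It has the following properties.

(a) The price of $\{P\times Y\}$ is zero. Shrinking or deleting rectangles does not raise the price. By concavity, splitting the $P$-side of every rectangle into at most $e^a$ parts raises it by at most $2a/k_P$, and similarly for $Y$.

(b) A $\lambda$-tight packing covering a set of pairs can be refined to a $(\lambda+s)$-tight one, provided that $\lambda+s\le L-1$, at an extra price of $2Ds+O(1)$. Indeed, rescale each rectangle by Observation 2.2, cut both sides into $O(e^{Ds})$ sets of diameter $e^{-s}/(4D)$, and keep the products of positive $\pi$-measure.

(c) By Cauchy–Schwarz, a packing of price at most $g$ and total area $v$ has total weight at most $(e^gv)^{1/2}$. By (1), its union is therefore negligible if $v\le e^{-g-\xi}$.

**Choice of scales.** The *scales* are the numbers $2^{-i}L$ for $1\le i\le I$, where $I$ is a sufficiently large constant depending on $D$ and $\varepsilon$. For a set of pairs $F$, let $g_F(\lambda)$ be the least price of a $\lambda$-tight packing that covers $F$. For large $F$ and every scale $\lambda$, (1) and (a)–(c) give
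$$\varepsilon\lambda\le g_F(\lambda)\le3D\lambda.\tag{2}$$

Start with $F$ equal to the support of $\pi$. If, along some subsequence, a large subset at least halves $g_F$ at some scale, pass to that subset and subsequence. By (2), this can happen only a bounded number of times. Fix the final $F$ and write $g=g_F$. Then
$$g_{F'}(\lambda)>g(\lambda)/2\qquad\text{for every large }F'\subseteq F\text{ and every scale }\lambda.\tag{3}$$
Note that $g(\lambda)=\Omega(L)$, so any fixed positive multiple of $g(\lambda)$ absorbs $o(L)$ terms.

Call a scale $\Delta$ *good* if $2\Delta$ is a scale and $g(2\Delta)\le4g(\Delta)$. By (2), any $\lceil\log_2(3D/\varepsilon)\rceil+2$ consecutive scales include a good one.

Finally, a set of pairs is *$(a,m)$-flat in $P$ at scale $\lambda$* if there are at most $e^a$ subspaces, of dimension at most $m$, such that each $p$ occurring in the set is within $O(e^{-\lambda})$ of one of them. We then assign each such $p$ to one nearby subspace and write $\bar p$ for its projection.

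The definitions, and all five claims below, also apply with $P$ and $Y$ exchanged. The first claim says that the price bounds the cost of finding a partner by sampling.

**Claim 3.3** *Let $Y$ be partitioned into classes. Let $F'$ be covered by a packing of price at most $b\ge0$ in which the $Y$-side of each rectangle lies in one class. For almost all $(p,y)\in F'$, at least an $e^{-b-\xi}$ fraction of the class of $y$, measured by $\nu$, forms covered pairs with $p$. Moreover, one can select $e^{b+o(L)}$ vectors from each class so that, for almost all $(p,y)\in F'$, some vector selected from the class of $y$ forms a covered pair with $p$.*

**Proof:** Shrink each rectangle to those $p$ for which the fraction in its class is smaller. The total area becomes at most $e^{-b-\xi}$, and (c) applies. For the second statement, draw $\lceil e^{b+2\xi}\rceil$ independent samples from each class. □

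The second claim applies cuttings inside subspaces of low dimension.

**Claim 3.4** *Let $F'$ be $(h,k_P/4)$-flat in $P$ at scale $\lambda$. Suppose that each $y$ occurring in $F'$ has a list of at most $D$ vectors $z$ in the unit ball, with $|\langle p,z\rangle|\le e^{-\lambda}$ whenever $(p,y)\in F'$. Then almost all of $F'$ is covered by a packing of price $4h/k_P+o(L)$ in which every pair $(p,y)$ satisfies $|\langle p,z\rangle|=O(e^{-\lambda})$ for all $z$ on the list of $y$.*

**Proof:** For pairs in $F'$ we have $|\langle\bar p,z\rangle|\le Ce^{-\lambda}$ with a constant $C$. In each subspace, apply Lemma 2.1 to the functions $u\mapsto\langle u,z\rangle\pm Ce^{-\lambda}$, weighted by $\nu(y)$, with $\log\rho=4h/k_P+3\xi$. This divides the vectors $p$ into $O(e^h\rho^{k_P/4})$ sets $A$. By (a), the rectangles $A\times Y$ have price at most
$$2h/k_P+\tfrac12\log\rho+O(1)=4h/k_P+\tfrac32\xi+O(1).$$

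For each $A$, the vectors $y$ owning a function of nonconstant sign on its cell have measure at most $2D/\rho$. By (c), the corresponding pairs are negligible. Now pair $A$ with those remaining $y$ that have an $F'$-partner in $A$. Constancy of the signs gives the required inequalities. □

Suppose that $k_P\ge4D$. Take $F'=F$ and $h=0$, and let the list of $y$ be $\{y\}$. The claim and (b) then contradict (3). The same holds if $k_Y\ge4D$. This covers the base of the induction, and from now on we may assume that
$$1250<k_P,k_Y<4D.$$

The third claim uses the induction hypothesis to show that removing dimensions cannot be cheap.

**Claim 3.5** *If a large $F'\subseteq F$ is $(a,D-j)$-flat in $P$ at scale $\lambda$, for an integer $1\le j\le D/2$, then*
$$a\ge\frac{j\,k_P}{9D}\,g(\lambda).$$

**Proof:** Let $P_i$ consist of the vectors assigned to the $i$-th subspace. Project $P_i$ and $Y$ onto that subspace, condition $\mu$ on $P_i$, and condition $\pi$ on $F'\cap(P_i\times Y)$. The result is a configuration of depth $\lambda-O(1)$ in dimension $D-j$.

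Put $\kappa=\sqrt{1-j/D}$. Apply Theorem 3.1 to each of these configurations, with parameters $\kappa k_P,\kappa k_Y$ and a small constant $\delta$ in place of $\varepsilon$. Together the resulting rectangles form a packing that covers a large subset of $F'$ and is $(\lambda-\delta L-O(1))$-tight. Write $w(R)=|R|e^{x(R)}$. Then
$$\sum_R|R|e^{x(R)/\kappa}\le e^{\delta L}\sum_i\mu(P_i)^{1-1/(\kappa k_P)}\le e^{\delta L+a/(\kappa k_P)}.$$

Set $b=(a/k_P+2\delta L)/(1-\kappa)$. The rectangles with $x(R)>b$ have total weight at most
$$e^{-b(1/\kappa-1)}\,e^{\delta L+a/(\kappa k_P)}\le e^{-\delta L},$$
so they are negligible by (1). The others have total area at most 1, and hence price at most $2b$. Using (b), (3), and $1-\kappa\ge j/(2D)$, we obtain
$$\tfrac12g(\lambda)\le\frac{4Da}{jk_P}+10D\delta L+O(1).$$
The claim follows if $\delta$ is small enough. □

The fourth claim lowers the dimension of a flat set to the range in which Claim 3.4 applies.

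**Claim 3.6** *Let $\Delta$ be good and $m\ge1$. If $F'\subseteq F$ is $(7m\,g(2\Delta),\,m)$-flat in $P$ at scale $2\Delta$, then almost all of $F'$ is $(33m\,g(\Delta),\,k_P/8)$-flat in $P$ at scale $\Delta$.*

**Proof:** Consider only the vectors $p$ occurring in $F'$. Put $b=g(2\Delta)$ and $j=\lfloor k_P/8\rfloor$, so that $k_P/9\le j\le D/2$. Say that $p$ *touches* $y$ if $|\langle\bar p,y\rangle|\le Ce^{-2\Delta}$, where the constant $C$ is large enough for this to follow from $|\langle p,y\rangle|\le e^{-2\Delta}$.

Draw $N=\lceil e^{b+3\xi}\rceil$ independent samples from $\nu$, and let $S_p$ consist of those that $p$ touches. Call $(p,y)\in P\times Y$ *exceptional* if $p$ touches $y$ but $y$ is not a combination of at most $D$ members of $S_p$ with coefficients in $[-1,1]$.

We use the usual leave-one-out argument (cf. [GW01]). Among $N+1$ samples, Observation 2.2 shows that at most $D$ are exceptional for $p$ relative to the other $N$. Hence we can fix the sample so that the exceptional pairs have $(\mu\times\nu)$-measure at most $D/N$.

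Call $p$ *thin* if $S_p$ lies within $e^{-\Delta}$ of some subspace $W_p$ of dimension $D-j$.

Suppose first that $p$ is not thin, and consider the matrix formed by a maximum-volume basis of $S_p$. Its $(D-j+1)$-st singular value is at least $e^{-\Delta}/D$; otherwise its top $D-j$ singular directions would span a suitable $W_p$. Since $p$ touches all its rows, $p$ is within $O(e^{-\Delta})$ of a subspace of dimension $j-1$ determined by $S_p$.

Within each of the given subspaces, $S_p$ is determined by the signs of $2N$ affine functions in at most $m$ variables, so it has $O(N^m)$ possible values. The logarithm of the number of new subspaces is thus at most $8mb+o(L)\le33m\,g(\Delta)$.

It remains to show that the pairs of $F'$ with thin $p$ are negligible. Suppose that they form a large set. Take an optimal $2\Delta$-tight packing covering $F$, and restrict it to thin vectors. Apply Claim 3.3 with $P$ as a single class. For almost all of our pairs $(p,y)$, the thin vectors touching $y$ have measure at least $e^{-b-\xi}$.

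The vectors $y$ whose exceptional partners have measure at least $\frac12e^{-b-\xi}$ have $\nu$-measure at most $2De^{-2\xi}$. By (c), they may be ignored. For each remaining $y$, a random $p'$ is thin and has $y$ within $De^{-\Delta}$ of $W_{p'}$ with probability at least $\frac12e^{-b-\xi}$.

Sampling $\lceil e^{b+2\xi}\rceil$ vectors $p'$, we find that a large subset of $F$ is $(b+o(L),D-j)$-flat in $Y$ at scale $\Delta$. Claim 3.5 gives
$$4g(\Delta)+o(L)\ge\frac{k_Pk_Y}{81D}\,g(\Delta)>60\,g(\Delta),$$
a contradiction. □

The last claim transfers flatness to the other side and improves it.

**Claim 3.7** *Let a large $F'\subseteq F$ be $(33m\,g(\Delta),\,k_P/8)$-flat in $P$ at scale $\Delta$, with $m\ge1$, and put $s=m/k_P$. Then $s\ge1/266$. Suppose also that $m'=\lfloor sk_Y/2\rfloor\le D/2$, and that $\lambda$ is a scale with $\lambda/\Delta$ at least a suitable constant depending on $D$ and $\varepsilon$. Then almost all of $F'$ is $(7m'g(\lambda),\,m')$-flat in $Y$ at scale $\lambda$.*

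**Proof:** Claim 3.4 with the lists $\{y\}$, followed by (b), covers almost all of $F'$ by a $\Delta$-tight packing of price $132s\,g(\Delta)+o(L)$. By (3), $s\ge1/266$. Consequently $sk_Y>2$, and $m'\ge sk_Y/4$.

*Selecting partners.* Put $\sigma=e^{-2D\Delta}$ and divide $P$ into $O(\sigma^{-2D})$ classes of diameter at most $\sigma^2$. Split an optimal $\lambda$-tight packing covering $F$ according to these classes, and apply Claim 3.3. We obtain
$$N=\exp\big(g(\lambda)+O(\Delta)+o(L)\big)$$
selected vectors in each class. After deleting a negligible part of $F'$, the following holds: for every $(p,y)\in F'$, some $v$ selected from the class of $p$ satisfies $|\langle v,y\rangle|\le e^{-\lambda}$.

*The partners are spread out.* For each $y$, greedily choose $F'$-partners $p_1,\dots,p_{2D}$ so that each is farther than $e^{-\Delta}$ from the span of any $D-m'$ or fewer earlier ones. If the process gets stuck, all partners of $y$ lie within $e^{-\Delta}$ of at most $4^D$ subspaces of dimension $D-m'$. Let $W_y$ be the subspace that accounts for the most $\pi$-measure.

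Suppose that the pairs whose $y$ gets stuck form a large set. Then so do those among them whose $p$ is within $e^{-\Delta}$ of $W_y$. Apply Claim 3.4 to these pairs, with an orthonormal basis of $W_y^\perp$ as the list of $y$. Then apply Claim 3.3 with $Y$ as a single class. We obtain at most $\exp(133s\,g(\Delta))$ vectors $y'$ such that, for almost all of these pairs, $p$ is within $O(e^{-\Delta})$ of some $W_{y'}$. Claim 3.5 now gives
$$133s\ge\frac{m'k_P}{9D}\ge\frac{s\,k_Pk_Y}{36D}>138s,$$
which is false. So the greedy process succeeds for almost all pairs.

*Applying the envelope lemma.* When the process succeeds, any $D-m'+1$ of the $p_i$ span a parallelepiped of volume at least $e^{-D\Delta}$. Their least singular value is therefore at least $e^{-D\Delta}D^{-D/2}$. It remains at least $\sigma$ if each $p_i$ is replaced by any member of its class.

Group the vectors $y$ by the tuple of classes of $p_1,\dots,p_{2D}$. There are $e^{O(\Delta)}$ groups. For each group, apply Lemma 2.3 with $\tau=e^{-\lambda}$, taking $V_i$ to be the selected vectors in the class of $p_i$. The minimum in that lemma is at most $\tau$ by the selection. It is at least $-\tau$ because all inner products in a configuration are at least $-e^{-L}$.

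Each group is thus within $O(\tau/\sigma)$ of $O(N^{6m'})$ subspaces of dimension less than $m'$. Approximate the component of $y$ normal to its subspace, to within $\tau$, by one of $O(\sigma^{-D})$ vectors, and adjoin that vector to the subspace. The logarithm of the total number of subspaces is
$$6m'g(\lambda)+O(\Delta)+o(L),$$
where the constant in $O(\Delta)$ depends only on $D$. By (2), this is at most $7m'g(\lambda)$ when $\lambda/\Delta$ is large enough. □

**Proof of Lemma 3.2:** Choose good scales $\Delta_1<\Delta_2<\cdots$, a total of $\lceil\log_2(266D)\rceil+2$ of them, with successive ratios large enough for Claim 3.7. This is possible by the choice of $I$.

Assume $k_P\ge k_Y$. The hypothesis of Claim 3.6 holds trivially for $F$ at $\Delta_1$ with $m=D$. Apply Claim 3.6, and then Claim 3.7 with $\lambda=2\Delta_2$. We obtain the hypothesis of Claim 3.6 at $\Delta_2$, for almost all of $F$, with the two sides exchanged. Continue in this way.

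The ratio $s$ of the current dimension to the parameter of the current side starts at $D/k_P$, and is at least halved in each pass. In particular, the condition $m'\le D/2$ always holds. Before the scales run out, $s$ falls below $1/266$, contradicting Claim 3.7. This proves the lemma and completes the induction. □

## 4 A data structure for LP queries

We use Theorem 3.1 with a large *constant* $L$, so that the rectangles can be found by exhaustive search. Each level of our search tree gains a constant number of bits of precision. First we put the theorem in a form that covers all relevant pairs and serves every query.

**Lemma 4.1** *Let $k\ge2$, $\beta k\ge2$, $\beta k^2\ge5000D$, and $0<\varepsilon<1$, and let $L$ be sufficiently large. Let $P,Y$ be sets of at most $e^{2DL}$ vectors in the unit ball with all $\langle p,y\rangle\ge-e^{-L}$, and let $\mu$ be a probability measure of full support on $P$. Then the pairs with $\langle p,y\rangle\le e^{-L}$ can be covered by $(L/2)$-tight rectangles $R=A\times B$, with numbers $\min\{\mu(A),e^{-2DL/\beta}\}\le x_R\le\mu(A)$, such that*
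$$\sum_R\mu(A)\,x_R^{\beta}\le e^{\varepsilon L},\qquad\sum_{R:\ y\in B}\mu(A)\,x_R^{-1/k}\le e^{\varepsilon L}\quad\text{for every }y\in Y.$$

**Proof:** Take $k_P=k$ and $k_Y=\beta k$, and let $\nu$ be uniform. Apply Theorem 3.1 repeatedly, with $\varepsilon/2$ and with $\pi$ uniform on the pairs not yet covered. After $O(L)$ applications we have a cover of total weight $O(Le^{\varepsilon L/2})$.

Set $x_R=\min\{\mu(A),\nu(B)^{1/\beta}\}$. Both $\mu(A)x_R^\beta$ and $\nu(B)\mu(A)x_R^{-1/k}$ are at most $w(R)$. Thus the first sum, and the average over $y$ of the second, are $O(Le^{\varepsilon L/2})$. At least half of the vectors $y$ have a sum at most twice the average. Restrict the rectangles to these vectors, and repeat on the rest of $Y$. There are $O(L)$ repetitions. □

**Theorem 4.2** *Fix $d$, $\varepsilon>0$, and $\beta\in[1/d,d]$, and put $k=\sqrt{5000(d+1)/\beta}$. Let $H$ be a set of $n$ halfspaces in $\mathbb R^d$ with integer coefficients in $[-U,U]$, where $U\ge2$. There is a deterministic data structure with $O(n^{1+\beta}U^\varepsilon)$ preprocessing time and space that answers a membership query for any real point in $O(n^{1-1/k}U^\varepsilon)$ time.*

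**Proof:** We build a tree in which each node $v$ has a set $A_v$ of $n_v$ input vectors. The root has all of them. A node with $n_v\le e^{2DL/\beta}$ is a leaf.

At any other node, choose a basis $b_1,b_2,\dots$ from $A_v$ by repeatedly taking the vector farthest from the span of those already chosen. This takes $O(n_v)$ time. Back substitution shows that every $p\in A_v$ has coefficients of magnitude at most $2^D$. Let $p'$ be the coefficient vector divided by $D2^D$. For a query $y$, put
$$t=\max_i|\langle b_i,y\rangle|,\qquad y'=(\langle b_i,y\rangle)_i/(Dt).$$
Then $p'$ and $y'$ lie in the unit ball, and $\langle p',y'\rangle=\langle p,y\rangle/(D^22^Dt)$.

Fix an $(e^{-L}/2)$-net of the unit ball with at most $e^{2DL}$ points. Round $p'$ and $y'$ to net points $\hat p$ and $\hat y$. This changes their inner product by at most $e^{-L}$.

Let $P$ consist of the points $\hat p$, weighted by their frequencies in $A_v$. Let $Y$ consist of all net points whose inner products with $P$ are at least $-e^{-L}$. Apply Lemma 4.1. There are only constantly many candidates for the rectangles and the numbers $x_R$, and it suffices to test the two inequalities to within a factor of 2.

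For each rectangle $R=A\times B$, take the input vectors that round into $A$. Divide them arbitrarily among at most $2\mu(A)/x_R$ children of $v$, each receiving at most $2x_Rn_v$ vectors. This is possible because $x_Rn_v\ge1$. The tree is built only to a depth $\ell$, specified below, which no query exceeds.

**Algorithm** Member$(v,y)$

[Halt with a vector of $A_v$ violated by $y$, if there is one.]

1. if $v$ is a leaf then test its vectors directly and return
2. if $t=0$ then return, else compute $\hat y$
3. if $\langle\hat p,\hat y\rangle<-e^{-L}$ for some $\hat p\in P$ then halt with a stored $p$ that rounds to $\hat p$
4. for each rectangle $A\times B$ at $v$ with $\hat y\in B$ do
5. &emsp;for each child $u$ of that rectangle do Member$(u,y)$

**Proof of Correctness.** If $t=0$, all inner products vanish. A vector reported in line 3 is violated, by the rounding bound. If line 3 reports nothing, then $\hat y\in Y$. Every violated $p$ satisfies $\langle\hat p,\hat y\rangle\le e^{-L}$, so it belongs to a child visited in line 5.

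It remains to bound the depth. Let $M_v=\max_{p\in A_v}|\langle p,y\rangle|$. The rectangles are $(L/2)$-tight, so a visited child $u$ of $v$ satisfies
$$M_u\le2D^22^De^{-L/2}\,t\le e^{-L/3}M_v.$$
On the other hand, suppose that a descendant $u$ of $v$ spans the same subspace as $v$. Since the vectors are integral, Cramer's rule gives $M_v\le D\cdot D!\,U^DM_u$. Along a visited path, the rank must therefore drop at least once every $1+3\log(D\cdot D!\,U^D)/L$ levels. We may take $\ell$ to be $D+1$ times this quantity.

**Analysis of Space and Query Time.** Let $L$ be large enough for $e^{\varepsilon L}$ to absorb the constant factors in the construction. Lemma 4.1 gives
$$\sum_{\text{children }u}n_u^{1+\beta}\le e^{2\varepsilon L}n_v^{1+\beta},\qquad\sum_{\text{visited children }u}n_u^{1-1/k}\le e^{2\varepsilon L}n_v^{1-1/k}.$$
A node takes $O(n_v)$ time to build and $O(1)$ time to visit. Summing over the levels gives the asserted bounds with the factor $e^{2\varepsilon L\ell}=O(U^{6\varepsilon D(D+1)})$ in place of $U^\varepsilon$. Finally, rescale $\varepsilon$. □

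We now invoke Chan's reduction [Cha96, Observation 2.3 and Theorem 3.1]. It takes a membership structure with preprocessing time $P(n)$, space $S(n)$, and query time $Q(n)$. It requires that $P(n)/n$, $S(n)/n$, $Q(n)/n^\delta$, and $n^{1-\delta}/Q(n)$ be nondecreasing for some $\delta>0$. It yields a randomized LP structure with the same bounds up to polylogarithmic factors, the query bound holding with probability $1-O(1/n)$.

The reduction builds membership structures only on subsets of $H$, so it preserves the bound on the coefficients. Since $n\le(2U+1)^D$, the logarithms are absorbed by $U^\varepsilon$.

**Corollary 4.3** *Under the hypotheses of Theorem 4.2, there is a randomized data structure with $O(n^{1+\beta}U^\varepsilon)$ preprocessing time and space that answers LP queries in $O(n^{1-1/k}U^\varepsilon)$ time with probability $1-O(1/n)$.*

**Corollary 4.4** *Fix $d\ge2$ and $\varepsilon>0$. For integer inputs of magnitude $n^{O(1)}$, each of the following takes $O(n^{2-1/(100\sqrt{d+2})+\varepsilon})$ expected time:*

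*(i) preprocessing $n$ halfspaces in $\mathbb R^d$ and answering $n$ on-line LP queries;*

*(ii) finding the diameter, a bichromatic closest pair, or a Euclidean minimum spanning tree of $n$ points in $\mathbb R^d$.*

**Proof:** Take $\beta=1/2$. Running a linear-time LP algorithm [Cla95] alongside each query converts the probability bound into an expected bound. This gives (i).

Under the standard lifting, a nearest or farthest neighbor query is an LP query on a vertical line in $\mathbb R^{d+1}$, with polynomially bounded integer constraints. This handles the diameter and the closest pair. The spanning tree reduces to bichromatic closest pair problems on subsets of the input, with at most polylogarithmic overhead [AESW91]. □

**Remarks:**

1. Algorithm Member() applies only field operations and comparisons to $y$, and its analysis holds over any ordered extension of $\mathbb R$. Unbounded subproblems in the LP reduction can therefore be handled with a symbolic bounding box. Ties can be broken lexicographically, without perturbing $H$.

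2. If the query point of Theorem 4.2 is also a polynomially bounded integer vector and $U=n^{O(1)}$, then $O(\log n)$-bit arithmetic suffices.

3. The exponents in Corollary 4.4 do not depend on which polynomial bounds the input. The hidden constants do, and we have not attempted to estimate them.

## 5 Discussion

When $k_P=k_Y=k$, the order $\sqrt D$ in Theorem 3.1 cannot be improved. Let $D=t(t+1)/2$. Let both $P$ and $Y$ consist of the symmetric matrices $aa^T/(tN^2)$ for $a\in\{-N,\dots,N\}^t$, with uniform measures. Their inner products are $(a\cdot b)^2/(tN^2)^2\ge0$. Take $L=10\log(tN)$, and let $\pi$ be uniform on the orthogonal pairs.

The orthogonal pairs have total area $\Omega(N^{-2})$: for each $a$, apply the pigeonhole principle to $a\cdot b$ over $b\in\{0,\dots,N\}^t$ and take differences. An $(L/2)$-tight rectangle comes from two orthogonal subspaces of $\mathbb R^t$, so its area is at most $(2N+1)^{-t}$. Covering a constant fraction of $\pi$ therefore requires weight $\Omega(N^{t/k-2})$. The conclusion of the theorem thus forces $k\ge t/2=\Omega(\sqrt D)$. This is a statement about rectangle covers; we prove no lower bound for general data structures.

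The main open question is whether the dependence on $U$ can be removed. Our proof pays an arbitrarily small amount for each bit of precision, so it says nothing about arbitrary real coefficients.

We also obtain no improvement at the two ends of the tradeoff, namely linear space and polylogarithmic query time. Finally, it would be interesting to determine the smallest dimension in which the first row of Table 1 can be beaten. The threshold given by our constants is presumably far too large.
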